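# A SHARP CONDITION ON THE CONTROL COEFFICIENT FOR MESH INDEPENDENCE OF THE PRIMAL-DUAL ACTIVE-SET METHOD IN MIXED CONTROL-STATE CONSTRAINED POISSON CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal control of the Poisson equation under the constraint $a\le cu+y\le b$ is considered on convex polytopes in at most three dimensions. The bounds are bounded measurable functions, and the lower one may be absent. The coefficient $c$ is bounded and positive almost everywhere, but need not be bounded away from zero. Provided that $1/c$ is square integrable near the boundary, each of the following is shown to hold for all feasible data if and only if $1/c\in L^2$: existence of an integrable multiplier, local superlinear convergence of the primal-dual active-set method, and, under strict complementarity, its mesh independence on quasi-uniform meshes. For every $c$ beyond this threshold, an example is constructed in which the number of iterations needed to reach a fixed tolerance is unbounded under mesh refinement, from starting points arbitrarily close to the solution. For power-type coefficients just beyond the threshold, a lower bound of order $\log(1/h)$ is proved with continuous data.

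2020 *Mathematics subject classification*: primary 49M15; secondary 49K20, 65K15.

*Keywords and phrases*: active-set strategy, degenerate mixed constraints, lower bounds, mesh independence, semismooth Newton methods.

## 1. Introduction

We study the model problem

$$
\left.\begin{array}{ll}
\text{minimize} & J(y,u):=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\\
\text{over} & (y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\
\text{subject to} & -\Delta y=u,\qquad a\le cu+y\le b\quad\text{a.e. in }\Omega .
\end{array}\right\}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded convex polytope with boundary $\Gamma$, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. We fix $\alpha>0$ and $c\in L^\infty(\Omega)$ with $c>0$ a.e. By *data* we mean $y_d\in L^2(\Omega)$ and $a,b\in L^\infty(\Omega)$ with $a<b$. We also allow $a\equiv-\infty$, in which case all terms containing $a$ are omitted.

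For $c\equiv0$ one obtains a pure state constraint, whose multiplier is in general a measure [2]. A positive $c$ serves as a Lavrentiev regularization [11]. Under the assumption

$$c\ge\epsilon_c>0\quad\text{a.e. in }\Omega,\tag{1.2}$$

Hintermüller [7] showed that the multiplier is a function, that the primal-dual active-set method converges locally superlinearly in $L^2(\Omega)$, and that its convergence is mesh independent under strict complementarity. His analysis builds on [8, 10]. The mesh-independence theory for semilinear equations [9] and the multiplier theory in [13] also require uniform nondegeneracy of the constraint with respect to the control.

Less is known without (1.2). For ordinary differential equations, singular multipliers at points where a mixed constraint degenerates go back to Dubovitskii and Milyutin; see [5], and [1] for a recent example with a coefficient whose reciprocal is not integrable. Papadopoulos and Hintermüller [12] document growing iteration counts for obstacle problems and pure state constraints, and prove that for obstacle problems the active set recedes layer by layer. To our knowledge, the point between (1.2) and $c\equiv0$ at which mesh independence is lost has not been determined.

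We show that the dividing line is

$$1/c\in L^2(\Omega).\tag{1.3}$$

Under (1.3) the three conclusions of [7] persist, with a multiplier in $L^1(\Omega)$. Call $x_0\in\Omega$ a *singular point* if $1/c$ is square integrable on no neighbourhood of $x_0$. If there is a singular point, then each of the three conclusions fails for suitable feasible data. This gives an equivalence whenever $1/c$ is square integrable near $\Gamma$ (Theorem 5.5). For instance, if $c=\operatorname{dist}(\cdot,\Sigma)^\gamma$ with a compact smooth submanifold $\Sigma\subset\Omega$ of codimension $m$, the conclusions hold exactly for $\gamma<m/2$. Thus $c=|x-x_0|$ is allowed in three dimensions, but not in two.

The main part of the paper is the lower bound on the iteration count, which needs no structure of $c$ beyond one singular point. Near such a point an active-set step essentially replaces $y(x_0)$ by the mean of $b$ over the active set, weighted by $c^{-2}$. This is Newton's method for a scalar convex equation, and the infinite mass of $c^{-2}$ allows us to make its descent arbitrarily slow. Slow descent of such scalar iterations is familiar from quadratic knapsack problems [4]. The work here lies in the reduction to the scalar iteration, uniformly in the mesh. The positive results adapt the arguments of [8, 10, 14, 15], with compactness in place of the usual norm gap.

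Section 2 treats multipliers, Section 3 the method in function space, and Section 4 its mesh independence. Section 5 contains the lower bounds and the equivalence.

## 2. First-order optimality system

Put $V:=1/c$, and call $\int_EV^2$ the *mass* of a set $E$. Let $S$ be the solution operator of the state equation and $G$ its Green function. By $H^2$-regularity [6] and the maximum principle,

$$\|Su\|_{C^{1/2}(\bar\Omega)}\le C\|u\|,\qquad 0<G(x,x')\le C|x-x'|^{-(n-1)/2}.\tag{2.1}$$

Hence $S:L^2\to L^\infty$ is compact, and $S$ maps $L^t$ into $L^q$ if $1\le t,q\le\infty$ and $1/t-1/q<2/3$. We write $H:=\alpha I+S^2$.

A quadruple $(u,y,p,\lambda)\in L^2\times L^\infty\times L^2\times L^1$ is called *consistent* if

$$y=Su,\qquad p=S(y_d-y-\lambda),\qquad \alpha u-p+c\lambda=0.\tag{2.2}$$

For such a quadruple we set

$$\mu:=c\lambda\in L^2,\qquad g:=p+\alpha Vy=\mu+\alpha V(cu+y).$$

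If (1.1) is feasible, it has a unique optimal control $\bar u$. We call $\bar\lambda$ a *multiplier* if it belongs to a consistent quadruple $(\bar u,\bar y,\bar p,\bar\lambda)$ with

$$\bar\mu=\Theta(\bar g),\qquad \Theta(g):=\max(0,g-\alpha Vb)+\min(0,g-\alpha Va).\tag{2.3}$$

This is the complementarity system of [7] with the parameter $\sigma=\alpha c^{-2}$ chosen there. In particular, $\bar\lambda=0$ where $a<c\bar u+\bar y<b$.

LEMMA 2.1. *Let $V\in L^2$. Then $F:=I+VS$ is invertible on $L^2$, and every $u\in L^2$ belongs to exactly one consistent quadruple. It satisfies*

$$Hu+F^*\mu=Sy_d,\qquad g=g_0-K\mu,\tag{2.4}$$

*where $g_0:=\alpha FH^{-1}Sy_d$ and $K:=\alpha FH^{-1}F^*-I$. The operator $K$ is compact and self-adjoint, and $I+K\ge\kappa_0I$ for some $\kappa_0\in(0,1]$. For measurable $0\le\chi\le1$, the operators $I+\chi K$ and $I+K\chi$ have inverses of norm at most $1+\|K\|/\kappa_0$.*

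PROOF. The operator $VS$ is compact on $L^2$. If $Fu=0$, then $(cu,u)+(Su,u)=0$, so $u=0$. Thus $F$ is invertible. For $\mu\in L^2$ we have $\lambda=V\mu\in L^1$ and $S\lambda=(VS)^*\mu$. Eliminating $y$ and $p$ from (2.2) gives the first equation in (2.4). The second follows from $g=\mu+\alpha Fu$.

Both $F-I$ and $\alpha H^{-1}-I$ are compact, so $K$ is compact. The operator $I+K=\alpha FH^{-1}F^*$ is coercive. Finally,

$$I+\chi^{1/2}K\chi^{1/2}=(1-\chi)I+\chi^{1/2}(I+K)\chi^{1/2}\ge\kappa_0I,$$

and

$$(I+\chi K)^{-1}=I-\chi^{1/2}(I+\chi^{1/2}K\chi^{1/2})^{-1}\chi^{1/2}K.$$

The operator $I+K\chi$ is the adjoint of $I+\chi K$. □

THEOREM 2.2. *Let $1/c\in L^2$. For all data, (1.1) is feasible and has a unique multiplier $\bar\lambda\in L^1$. For $1\le q\le\infty$, the multiplier lies in $L^q$ for all data if and only if $1/c\in L^{2q}$.*

PROOF. In the variable $v=Fu$ the constraint reads $Va\le v\le Vb$, which defines a nonempty subset of $L^2$. By (2.4), the gradient of the objective with respect to $v$ is $-\mu$. Optimality therefore says that $\alpha\bar v$ is the pointwise projection of $\alpha\bar v+\bar\mu=\bar g$ onto $[\alpha Va,\alpha Vb]$. This is (2.3). Uniqueness follows from Lemma 2.1.

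Let $V\in L^{2q}$. By (2.3), $|\bar\lambda|\le \bar p^2+CV^2$. If $\bar\lambda\in L^t$ with $t\ge1$, the mapping properties of $S$ give $\bar p^2\in L^{t'}$ with

$$1/t'=\max(0,2/t-6/5)\le\max(0,1/t-1/5).$$

Hence $\bar\lambda\in L^{\min(q,t')}$, and five repetitions yield $\bar\lambda\in L^q$.

Now let $V\notin L^{2q}$. By compactness there is $x_0\in\bar\Omega$ on no neighbourhood of which $V$ belongs to $L^{2q}$. Choose inductively disjoint sets $E_j\subset B_{1/j}(x_0)\cap\Omega$, with $V$ bounded on each, such that $\|V\|_{L^{2q}(E_j)}\ge j$. Let $(a,b)=(1,2)$ on the sets with even index and $(a,b)=(-2,-1)$ elsewhere.

Since $\bar y$ is continuous, $|c\bar u|\ge1/2$ on $E_j$ for all large $j$ of one parity. On these sets $\alpha V/2\le|\bar p|+|\bar\lambda|/V$, and so $V\le C(|\bar p|+|\bar\lambda|^{1/2})$. If $\bar\lambda$ were in $L^q$, the right-hand side would be in $L^{2q}$, a contradiction. □

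In particular, the $L^2$-regularity of the multiplier in [7] survives exactly for $1/c\in L^4$.

Whenever $x_0$ denotes a singular point, we write $\xi:=G(\cdot,x_0)\in L^2$, so that $(Su)(x_0)=(\xi,u)$. The measure $V^2dx$ is nonatomic and is infinite on every ball about $x_0$. Consequently each such ball contains sets of any prescribed finite mass on which $V$ is bounded. They can be chosen disjoint from any given set of finite mass.

THEOREM 2.3. *Let $x_0$ be a singular point. There are data with $a\equiv-\infty$, $y_d,b\in H^2(\Omega)$ and $b>0$ on $\Gamma$ for which (1.1) is feasible but has no multiplier in $L^1$.*

PROOF. Set

$$\bar u:=-\xi-S1,\qquad \bar y:=S\bar u,\qquad y_d:=\bar y-\alpha,\qquad b:=\bar y+|x-x_0|^2.\tag{2.5}$$

Since $\bar u<0$, we have $c\bar u+\bar y<b$ a.e. The gradient of the reduced objective at $\bar u$ is $H\bar u-Sy_d=-\alpha\xi$.

Every feasible $u$ satisfies $(Su)(x_0)\le b(x_0)$. Otherwise $u\le-\tau V$ near $x_0$ for some $\tau>0$, contrary to $u\in L^2$. Hence $(-\alpha\xi,u-\bar u)\ge0$ for all feasible $u$, and $\bar u$ is optimal. A multiplier would vanish a.e., which would give $H\bar u=Sy_d$. This is false. □

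## 3. Primal-dual active-set method

Under (1.2) the following method is Algorithm 2 of [7].

ALGORITHM 1.

(i) Choose a consistent quadruple $(u^0,y^0,p^0,\lambda^0)$ and set $k:=0$.

(ii) Let $\mathscr A_a^k:=\{g^k<\alpha Va\}$ and $\mathscr A_b^k:=\{g^k>\alpha Vb\}$.

(iii) Find a consistent quadruple with $cu^{k+1}+y^{k+1}=a$ on $\mathscr A_a^k$, with $cu^{k+1}+y^{k+1}=b$ on $\mathscr A_b^k$, and with $\lambda^{k+1}=0$ elsewhere. Increase $k$ by one and return to (ii).

THEOREM 3.1. *Let $1/c\in L^2$. For all data, Algorithm 1 is well defined, and for every $\theta\in(0,1)$ there is $\delta>0$ such that $\|u^0-\bar u\|\le\delta$ implies*

$$\|u^{k+1}-\bar u\|\le\theta\|u^k-\bar u\|\qquad\text{for all }k\ge0.$$

*In particular, the method converges locally q-superlinearly.*

PROOF. We omit the index $k$ and mark the next iterate by $+$. Let $\chi_a,\chi_b$ be the characteristic functions of the active sets, and let $\chi=\chi_a+\chi_b$. Step (iii) is the equation

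$$\mu^+=\chi_a(g^+-\alpha Va)+\chi_b(g^+-\alpha Vb),\qquad g^+=g_0-K\mu^+.$$

It is uniquely solvable by Lemma 2.1. Let $\bar\chi_a,\bar\chi_b$ correspond to $\bar g$. Subtracting (2.3) gives

$$(I+\chi K)(\mu^+-\bar\mu)=(\chi_a-\bar\chi_a)(\bar g-\alpha Va)+(\chi_b-\bar\chi_b)(\bar g-\alpha Vb).$$

Put $d:=g-\bar g=-K(\mu-\bar\mu)$ and

$$D:=\{0<|\bar g-\alpha Va|\le|d|\}\cup\{0<|\bar g-\alpha Vb|\le|d|\}.$$

The right-hand side above is bounded in modulus by $2|d|\chi_D$. By (2.4), the norms $\|u-\bar u\|$ and $\|\mu-\bar\mu\|$ are equivalent. Therefore

$$\|u^+-\bar u\|\le C\|d\|_{L^2(D)}.\tag{3.1}$$

Consider any sequence $u_i\to\bar u$ with $u_i\ne\bar u$. Then $d_i\to0$ in $L^2$, so $|D_i|\to0$. Since $K$ is compact, the functions $d_i/\|u_i-\bar u\|$ form a relatively compact subset of $L^2$, and their squares are uniformly integrable. Thus (3.1) yields $\|u_i^+-\bar u\|=o(\|u_i-\bar u\|)$, which proves the assertion. □

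At a singular point the local contraction is lost even for continuous data.

PROPOSITION 3.2. *Let $x_0$ be a singular point. For the data (2.5) there are consistent starting points with $\lambda^0\in L^\infty$ and $u^0$ arbitrarily close to $\bar u$ for which $u^1=\bar u+\alpha H^{-1}\xi$.*

PROOF. Choose sets $E_j\subset B_{1/j}(x_0)$ of mass $j$ on which $V$ is bounded, and put $\lambda_j:=V^2\chi_{E_j}/j$. Then $\|c\lambda_j\|=j^{-1/2}$. Moreover $S\lambda_j\to\xi$ in $L^2$, by (2.1) and duality. For $t>0$, the consistent quadruple with $\lambda^0=(\alpha+t)\lambda_j$ therefore satisfies

$$u^0\to\bar u-tH^{-1}\xi\ \text{ in }L^2,\qquad y^0\to\bar y-tSH^{-1}\xi\ \text{ uniformly}\qquad(j\to\infty).$$

We have $(SH^{-1}\xi)(x_0)=(\xi,H^{-1}\xi)>0$. Hence $y_d<y^0<b$ on $\bar\Omega$ if $t$ is small and then $j$ is large. It follows that $p^0\le0$ and that $\mathscr A_b^0$ is empty. So $\lambda^1=0$ and $u^1=H^{-1}Sy_d=\bar u+\alpha H^{-1}\xi$. □

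## 4. Mesh independence

Fix a quasi-uniform sequence of simplicial meshes with maximal diameters $h\to0$. Let $U_h$ be the space of piecewise constant functions and $\Pi_h$ the $L^2$-projection onto it. Let $R_h$ be the Galerkin approximation of $S$ by continuous piecewise linear elements. The operator $S_h:=\Pi_hR_h\Pi_h$ is self-adjoint and positive semidefinite, and

$$\|(S_h-S)v\|_{L^\infty}\le Ch^{1/2}\|v\|.\tag{4.1}$$

To see this, write

$$S_h-S=\Pi_h(R_h-S)\Pi_h+(\Pi_h-I)S\Pi_h+S(\Pi_h-I).$$

The first term is $O(h^{2-n/2})$ by the standard error and inverse estimates [3]. The second is covered by (2.1). The third is $O(h)$ as a map into $H^1$ and bounded as a map into $H^2$, so Agmon's inequality applies.

The discrete problem and the discrete Algorithm 1 are obtained by replacing $L^2$ by $U_h$, $S$ by $S_h$, and $c,a,b,y_d$ by their projections $c_h,a_h,b_h,y_{d,h}$; compare [7, Section 5]. The function $V_h:=1/c_h$ is bounded on each mesh. The preceding proofs thus show that the discrete solution $\bar u_h$ and all discrete iterates exist and are unique, whether or not (1.3) holds.

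We say that the data are *strictly complementary* if (1.1) is feasible, has a multiplier, and

$$|\{\bar g=\alpha Va\}|=|\{\bar g=\alpha Vb\}|=0.\tag{4.2}$$

THEOREM 4.1. *Let $1/c\in L^2$ and let the data be strictly complementary. For every $\theta\in(0,1)$ there are $\delta,\bar h>0$ such that $h\le\bar h$ and $\|u_h^0-\bar u_h\|\le\delta$ imply*

$$\|u_h^{k+1}-\bar u_h\|\le\theta\|u_h^k-\bar u_h\|\qquad\text{for all }k\ge0.$$

PROOF. Jensen's inequality gives $0<V_h\le\Pi_hV$. Since $\Pi_hV\to V$ in $L^2$ and $V_h\to V$ in measure, we obtain $V_h\to V$ in $L^2$. Likewise $V_ha_h\to Va$ and $V_hb_h\to Vb$ in $L^2$.

By (4.1), $V_hS_h\to VS$ in the operator norm of $L^2$. Hence $F_h\to F$ and $K_h\to K$ in norm, and $g_{0,h}\to g_0$. The constants in Lemma 2.1 and in (3.1) are therefore uniform for small $h$.

The map $\Theta_h$ is pointwise nondecreasing and 1-Lipschitz. So $\Theta_h(\bar g_h)-\Theta_h(\bar g)=\chi(\bar g_h-\bar g)$ with some $0\le\chi\le1$, and

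$$(I+K_h\chi)(\bar g_h-\bar g)=g_{0,h}-K_h\Theta_h(\bar g)-\bar g\to0 .$$

Thus $\bar g_h\to\bar g$ in $L^2$.

If the theorem were false, there would be $h_i\to0$ and $u_i\in U_{h_i}$ with $0<e_i:=\|u_i-\bar u_{h_i}\|\to0$ and $\|u_i^+-\bar u_{h_i}\|>\theta e_i$. Form $d_i$ and $D_i$ as in (3.1), using the discrete quantities. The convergence just proved and (4.2) give $|D_i|\to0$. The sequence $d_i/e_i$ is relatively compact in $L^2$, because $K_{h_i}\to K$ in norm. Now (3.1) gives $\|u_i^+-\bar u_{h_i}\|=o(e_i)$, a contradiction. □

## 5. Mesh dependence

Throughout this section, up to Theorem 5.5, $x_0$ is a singular point, $a\equiv-\infty$ and $b\ge0$. Put

$$w(x):=(|x-x_0|+h)^{1/2},\qquad \xi_h:=\Pi_h\xi.$$

In Section 5.1 all iterates are discrete, and constants are independent of $h$, $b$ and $y_d$.

### 5.1. Reduction to a scalar iteration

From (2.1), (4.1) and duality we obtain, for $v\in U_h$,

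$$|S_hv-(\xi,v)|\le Cw\|v\|,\qquad \Big\|S_hv-\xi_h\int_\Omega v\Big\|\le C\int_\Omega|v|w.\tag{5.1}$$

If $v\in U_h$ vanishes outside a nonempty union $\mathscr A$ of elements, then also

$$\|Sv\|_{L^\infty}+\|S_hv\|_{L^\infty}\le C|\mathscr A|^{1/(4n)}\|w^{1/2}v\|.\tag{5.2}$$

Indeed, $G(x,x')^2/w(x')\le C(|x'-x|^{1/2-n}+|x'-x_0|^{1/2-n})$, and the integral of the right-hand side over $\mathscr A$ is at most $C|\mathscr A|^{1/(2n)}$. The Cauchy–Schwarz inequality gives the bound for $S$. For $S_h$ use (4.1) together with $h^{1/4}\le w^{1/2}$ and $h^n\le C|\mathscr A|$.

To a consistent quadruple we assign the numbers

$$s:=(\xi,u),\qquad X:=\|y\|_{L^\infty}+\|p\|.$$

Its active set is $\mathscr A=\{b_h<y+c_hp/\alpha\}$. We put $M:=\int_{\mathscr A}V_h^2$ and, if $M>0$,

$$\hat b:=M^{-1}\int_{\mathscr A}V_h^2b_h .$$

LEMMA 5.1. *There are $\eta\in(0,1]$ and $C_0\ge1$ with the following property. If $\int_{\mathscr A}V_h^2w\le\eta$ and $M\ge1$, then the next iterate satisfies*

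$$\|u^+\|\le C_0M^{1/2}Z,\qquad X^+\le C_0(|s^+|+\|y_d\|)+\tfrac12X,\qquad |s^+-\hat b|\le C_0M^{-1/2}Z,$$

*where $Z:=X+X^++\|y_d\|$.*

PROOF. On $\mathscr A$ we have $0\le V_hb_h\le V_h|y|+|p|/\alpha$ and $u^+=V_h(b_h-y^+)$. Hence $|u^+|\le V_hZ+|p|/\alpha$ there. Outside $\mathscr A$ we have $u^+=p^+/\alpha$. This proves the first estimate.

The function $\mu^+=p^+-\alpha u^+$ vanishes outside $\mathscr A$, and the same pointwise bound gives $\|w^{1/2}\mu^+\|\le CZ$. Since $\lambda^+=V_h\mu^+$, the Cauchy–Schwarz inequality and (5.2) yield

$$\int_\Omega|\lambda^+|w+\|S_h\mu^+\|_{L^\infty}+|(\xi,\mu^+)|\le C\varepsilon Z,\qquad\varepsilon:=\eta^{1/2}+|\mathscr A|^{1/(4n)}.$$

Because $\int_{\mathscr A}|x-x_0|^{1/2}\le\|c\|_{L^\infty}^2\eta$, the number $\varepsilon$ tends to zero uniformly as $\eta\to0$.

Let $\Lambda:=\int_\Omega\lambda^+$ and $R:=\|y_d\|+\varepsilon Z$. By (2.2) and (5.1),

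$$p^+=-S_hy^+-\Lambda\xi_h+O(R),\qquad \alpha y^+=S_hp^++O(R),\qquad \alpha s^+=(\xi_h,p^+)+O(R),$$

with remainders measured in $L^2$, $L^\infty$ and $\mathbb R$, respectively. With $H_h=\alpha I+S_h^2$ it follows that

$$p^+=-\alpha\Lambda H_h^{-1}\xi_h+O(R),\qquad s^+=-\Lambda(\xi_h,H_h^{-1}\xi_h)+O(R).$$

The factor $(\xi_h,H_h^{-1}\xi_h)$ is bounded away from zero, since $\int\xi_h=\int\xi>0$. Therefore

$$|\Lambda|+X^+\le C(|s^+|+\|y_d\|+\varepsilon Z).$$

Choosing $\eta$ so that $C\varepsilon\le1/3$ proves the second estimate. The formula for $\alpha s^+$ also shows that $|s^+|\le CZ$, whence $|\Lambda|\le CZ$.

Finally, $\lambda^+=V_hp^++\alpha V_h^2(y^+-b_h)$ on $\mathscr A$. Integration gives

$$\alpha M(s^+-\hat b)=\Lambda-\int_{\mathscr A}V_hp^+-\alpha\int_{\mathscr A}V_h^2(y^+-s^+).$$

By (5.1), the last integral is at most $C\eta\|u^+\|$ in modulus. Each term on the right is thus bounded by $CM^{1/2}Z$, and the third estimate follows. □

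Define

$$\Psi(t):=\int_{\{b_h\le t\}}V_h^2,\qquad \Phi(t):=\int_\Omega V_h^2\max(0,t-b_h).$$

If $\mathscr A$ were exactly $\{b_h\le s\}$, then $\hat b=s-\Phi(s)/\Psi(s)$ would be a Newton step for $\Phi$. The next lemma shows that short Newton steps force slow progress of the full iteration. We write

$$N:=\{b_h<1/2\},\qquad M_*:=1+\int_NV_h^2.$$

LEMMA 5.2. *For every $L\ge1$ there are $\beta_0\in(0,1/4]$ and $\kappa>0$ with the following property. Let $0<\beta\le\beta_0$, $\zeta>0$ and $[t_1,t_2]\subset[\beta/2,\beta]$, and assume that*

$$\int_NV_h^2w\le\frac\eta2,\qquad \Phi\le\zeta\Psi\ \text{ on }[t_1,t_2],\qquad \beta M_*^{1/2}\le\kappa\zeta\Psi(t_1).\tag{5.3}$$

*If $\|y_d\|\le L\beta$, $X^0+\|u^0\|\le L\beta$ and $\beta\le s^0\le2\beta$, then*

$$s^k\ge t_1\qquad\text{for }0\le k\le\frac{t_2-t_1}{4\zeta}.$$

PROOF. Put $L_1:=20C_0L$ and $L_2:=3C_0L_1$. We prove by induction that

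$$t_2-4k\zeta\le s^k\le2\beta+k\zeta,\qquad X^k\le L_1\beta,\qquad\|u^k\|\le L_2\beta M_*^{1/2}.\tag{5.4}$$

This holds for $k=0$. Assume it for some $k$ with $4(k+1)\zeta\le t_2-t_1$, and drop the index $k$. Note that $(k+1)\zeta\le\beta/8$. The smallness conditions imposed below on $\beta_0$ and $\kappa$ depend only on $L$ and the fixed constants.

(1) Let $L_1\beta_0\le1/4$. On $\mathscr A\setminus N$ we then have $b_h-y\ge1/4$, and hence $V_h\le4|p|/\alpha$. So $\int_{\mathscr A\setminus N}V_h^2\le(4L_1\beta_0/\alpha)^2$. For small $\beta_0$ this gives

$$\int_{\mathscr A\cup N}V_h^2w\le\eta,\qquad M\le\int_{\mathscr A\cup N}V_h^2\le M_*.$$

(2) Put $e:=|y-s|+c_h|p|/\alpha$. Then $b_h\le s+e$ on $\mathscr A$, and $b_h\ge s-e$ outside $\mathscr A$. By (5.1), (5.4) and (5.3),

$$\int_{\mathscr A\cup N}V_h^2e\le(CL_2+L_1/\alpha)\beta M_*^{1/2}\le\tfrac14\zeta\Psi(t_1)\tag{5.5}$$

if $\kappa$ is small. Let $t:=t_2-(4k+1)\zeta$, so that $t\in[t_1,t_2]$ and $t\le s-\zeta$. The set $\{b_h\le t\}\setminus\mathscr A$ lies in $N$, and $e\ge\zeta$ on it. Thus (5.5) implies

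$$M\ge\tfrac12\Psi(t)\ge\tfrac12\Psi(t_1)\ge4/\kappa,$$

where the last step uses (5.3) and $\zeta\le\beta/8$. Consequently

$$t-2\zeta\le t-\frac{\Phi(t)}M\le\hat b\le s+\frac1M\int_{\mathscr A}V_h^2e\le s+\frac\zeta2 .\tag{5.6}$$

In particular, $0\le\hat b\le3\beta$.

(3) For small $\kappa$ we have $C_0^2M^{-1/2}\le1/8$. Lemma 5.1 applies and gives

$$X^+\le C_0(3+L)\beta+\tfrac18(X+X^++L\beta)+\tfrac12X.$$

Hence $X^+\le L_1\beta$. It follows that $Z\le3L_1\beta$ and $\|u^+\|\le L_2\beta M_*^{1/2}$. Moreover,

$$|s^+-\hat b|\le\frac{L_2\beta M^{1/2}}{M}\le\frac{2L_2\beta M_*^{1/2}}{\Psi(t_1)}\le2L_2\kappa\zeta\le\frac\zeta2$$

for small $\kappa$. Together with (5.6) this proves (5.4) for $k+1$. □

### 5.2. Lower bounds

THEOREM 5.3. *Let $c$ have a singular point, and let the sequence of meshes be given. There are $b\in L^\infty$ with $0<b\le1$ and constants $\delta_0,\vartheta>0$ such that the data $y_d=0$, $a\equiv-\infty$ and $b$ are strictly complementary, and the following holds for every $\delta\in(0,\delta_0]$.*

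(a) *For every $k_0\in\mathbb N$ there are arbitrarily small $h$ and starting points with*

$$\|u_h^0-\bar u_h\|\le\delta,\qquad\|u_h^k-\bar u_h\|\ge\vartheta\delta\quad\text{for }0\le k\le k_0.$$

(b) *In function space there is a consistent starting point with $\lambda^0\in L^2$ and $\|u^0-\bar u\|\le\delta$ for which step* (iii) *of Algorithm 1 has no solution.*

PROOF. For any $b>0$ we have $\bar u=\bar u_h=0$, $\bar\lambda=0$ and $\bar g=0$, so (4.2) holds.

*Starting points.* The operator $S+c$ is self-adjoint and injective on $L^2$. Hence there is $\lambda^*\in L^2$ such that $u^*:=-H^{-1}(S+c)\lambda^*$ satisfies $(\xi,u^*)=3/2$. The discrete consistent quadruples with last component $\Pi_h\lambda^*$ have controls $u_h^*\to u^*$. They satisfy $X+\|u_h^*\|\le L$ for some $L\ge1$ independent of $h$. Take $\beta_0$ and $\kappa$ from Lemma 5.2. For $\beta\le\beta_0$ and small $h$, the starting point $\beta u_h^*$ meets the requirements of that lemma.

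*Construction of $b$.* Let $(\beta_m)_{m\ge1}$ be a sequence in $\{\beta_0/i:i\ge1\}$ that takes each of these values infinitely often. We construct disjoint sets $E_m\subset B_{r_m}(x_0)$, with $r_m\le1/m$ and with $V$ bounded on each, together with mesh sizes $h_m\le 1/m$. Outside these sets $b=1$.

At stage $m$, let $Q$ be the total mass of the earlier sets, and put

$$\beta:=\beta_m,\qquad\omega:=\frac\beta{2m},\qquad b_j:=\frac\beta2+j\omega,\qquad P:=\max\{m(2+Q),\,2^{m+1}m^2\kappa^{-2}\}.$$

Let $E_m$ be the disjoint union of sets $E_{m,j}$ of mass $2^jP$, $0\le j\le m$, and define $b:=b_j$ on $E_{m,j}$. The masses do not depend on $r_m$. We may therefore take $r_m$ so small that

$$\int_{E_m}V^2|x-x_0|^{1/2}\le2^{-m-2}\eta$$

and that the restrictions imposed at earlier stages, described below, are met.

Let $b'$ equal $b$ on $E:=E_1\cup\dots\cup E_m$ and $1$ elsewhere. For $0\le j<m$,

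$$\int_\Omega V^2\max(0,b_j+2\omega-b')\le\tfrac32\beta Q+\sum_{i=0}^{j+1}2^iP(j+2-i)\omega\le11\cdot2^jP\omega .$$

Put $N_h':=\{\Pi_hb'<3/4\}$. The set $E$ fills at least a quarter of each element of $N_h'$, so $V_h\le4\sup_EV$ on $N_h'$. As $h\to0$, we have $V_h\to V$, $\Pi_hb'\to b'$ and $\chi_{N_h'}\to\chi_E$ in measure. By bounded convergence we can choose $h=h_m$ such that

$$\int_{N_h'}V_h^2w\le\frac\eta2,\qquad1+\int_{N_h'}V_h^2\le2^{m+1}P,$$

and, for $0\le j<m$,

$$\int_{\{\Pi_hb'\le b_j+\omega/2\}}V_h^2\ge2^{j-1}P,\qquad\int_\Omega V_h^2\max(0,b_j+2\omega-\Pi_hb')<12\cdot2^jP\omega .$$

On this fixed mesh, $\|\Pi_h(b-b')\|_{L^\infty}$ is as small as we wish if all later radii are small enough. We require it to be less than $\omega/2$, and small enough to preserve the last strict inequalities. This completes stage $m$.

*Proof of* (a). For the final function $b$ and $h=h_m$ we have $N\subset N_h'$, $M_*\le2^{m+1}P$ and

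$$\Psi(b_j+\omega)\ge2^{j-1}P,\qquad\Phi(b_j+2\omega)\le12\cdot2^jP\omega\qquad(0\le j<m).$$

Both functions are nondecreasing. By the choice of $P$, (5.3) holds with $t_1=\beta/2+\omega$, $t_2=\beta$ and $\zeta=24\omega$. For large $m$, Lemma 5.2 shows that the iterates starting from $\beta u_h^*$ satisfy

$$\|u_h^k\|\ge\frac{s^k}{\|\xi\|}\ge\frac\beta{2\|\xi\|}\qquad\text{for }0\le k\le\frac{m-1}{96}.$$

Given $\delta\le\delta_0:=L\beta_0$, choose $\beta=\beta_0/i$ with $\delta/2\le L\beta\le\delta$. Since $\beta_m=\beta$ for infinitely many $m$, assertion (a) follows with $\vartheta=1/(4L\|\xi\|)$.

*Proof of* (b). With the same $\beta$, start from $u^0=\beta u^*$ and $\lambda^0=\beta\lambda^*$. Then $y^0(x_0)=3\beta/2$. For large $m$ with $\beta_m=\beta$ we thus have $y^0-b\ge\beta/4$ on $E_m$. At the inactive points of $E_m$ this gives $V\le4|p^0|/(\alpha\beta)$, so their mass is bounded independently of $m$.

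The masses of the active parts of $E_{m,0}$ and $E_{m,m}$ therefore tend to infinity along these $m$. A next iterate would satisfy $u^1=V(b-y^1)$ on both parts, with $u^1\in L^2$ and $y^1$ continuous. This forces both $y^1(x_0)=\beta/2$ and $y^1(x_0)=\beta$, which is impossible. □

The bound $b$ in Theorem 5.3 is discontinuous, and part (a) concerns a subsequence of meshes. For power-type coefficients just beyond the threshold we obtain an explicit rate on all fine meshes, with continuous data. The starting point is now the unconstrained minimizer, as in the computations of [7].

THEOREM 5.4. *Let $c=|x-x_0|^\gamma$ with $x_0\in\Omega$ and $n/2<\gamma<n/2+1/4$. There are $y_d\in C^\infty(\bar\Omega)$, a strictly positive $b\in C(\bar\Omega)$ and constants $\tau,\kappa_1>0$ such that, for $a\equiv-\infty$ and all small $h$, the iterates starting from $\lambda_h^0=0$ satisfy*

$$\|u_h^k-\bar u_h\|\ge\tau\qquad\text{for }0\le k\le\kappa_1\log(1/h).$$

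PROOF. Put $\nu:=2\gamma-n\in(0,1/2)$, $\rho:=|x-x_0|$ and $\ell:=\log(1/h)$. By quasi-uniformity, $V_h^2$ is comparable to $(\rho+h)^{-n-\nu}$.

Choose a smooth $y^*$ with $(\xi,H^{-1}Sy^*)=3/2$, and let $y_d=\beta y^*$. The starting control is $\beta H_h^{-1}S_hy^*$. For small $h$ the requirements of Lemma 5.2 on $y_d$ and on the starting point hold with some $L$ independent of $\beta$ and $h$. Fix $\beta:=\beta_0$.

For a small $r_0>0$ let $b:=\varphi(\rho)$, where $\varphi(0)=\beta$,

$$\varphi(r)=\beta\Big(1-\frac34\,\frac{\log r_0}{\log r}\Big)\quad\text{for }0<r\le r_0,$$

$\varphi=1$ on $[2r_0,\infty)$, and $\varphi$ is affine on $[r_0,2r_0]$. Then $b$ is continuous, $b\ge\beta/4$, and $\varphi$ decreases on $[0,r_0]$. For $h\le r_0/4$ we have $N\subset B_{3r_0}(x_0)$. Hence $\int_NV_h^2w\le Cr_0^{1/2-\nu}\le\eta/2$ if $r_0$ is small.

We claim that $(\xi,\bar u_h)\le3\beta/4$ if $r_0$ is small. Comparison with the feasible control $0$ gives $\|\bar u_h\|\le L\beta/\sqrt\alpha$. If the claim failed, (5.1) would give $\bar y_h\ge5\beta/8$ on $\{r_0/2<\rho<3r_0/4\}$. On this set $b_h\le\beta/2$, so feasibility would imply $\bar u_h\le-\beta V_h/8$ there. Then $\|\bar u_h\|\ge C^{-1}\beta r_0^{-\nu/2}$, a contradiction for small $r_0$. We now fix $r_0$, and constants may depend on it.

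Let $t_1:=\varphi(h^{2/3})$ and $t_2:=\varphi(h^{5/6})$. Then $t_2-t_1\ge C^{-1}\ell^{-1}$, and $t_1\ge7\beta/8$ for small $h$. Consider $t=\varphi(r)$ with $h^{5/6}\le r\le h^{2/3}$. Since $b_h\le t$ on $\{2r<\rho<3r\}$, we have

$$\Psi(t)\ge C^{-1}r^{-\nu}.$$

Further, $b_h\ge t$ for $\rho\le r/2$, while

$$t-b_h\le\varphi(r)-\varphi(2\rho)\le C\ell^{-2}\log(2\rho/r)\qquad\text{for }r/2<\rho<r^{1/2}.$$

It follows that

$$\Phi(t)\le C\ell^{-2}\int_{r/2}^\infty\rho^{-1-\nu}\log(2\rho/r)\,d\rho+Cr^{-\nu/2}\le C\ell^{-2}r^{-\nu}.$$

So $\Phi\le\zeta\Psi$ on $[t_1,t_2]$ with $\zeta=C\ell^{-2}$. Finally, $M_*^{1/2}\le Ch^{-\nu/2}$ and $\Psi(t_1)\ge C^{-1}h^{-2\nu/3}$, so the last condition in (5.3) holds for small $h$.

Lemma 5.2 gives $s^k\ge7\beta/8$ for $k\le\kappa_1\ell$. The assertion follows with $\tau=\beta/(8\|\xi\|)$. □

### 5.3. The equivalence

THEOREM 5.5. *In the setting of Sections 1 and 4, assume that $1/c$ is square integrable in a neighbourhood of $\Gamma$. Then the following are equivalent.*

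(i) $1/c\in L^2(\Omega)$.

(ii) *For all feasible data, (1.1) has a multiplier in $L^1(\Omega)$.*

(iii) *For all feasible data, Algorithm 1 is well defined and converges q-superlinearly to $\bar u$ from every consistent starting point with $u^0$ sufficiently close to $\bar u$.*

(iv) *For all strictly complementary data, the conclusion of Theorem 4.1 holds.*

(v) *For all strictly complementary data there is $\delta>0$ such that, for every $\tau>0$, the number of iterations needed to reach $\|u_h^k-\bar u_h\|\le\tau$ is bounded uniformly over all small $h$ and all starting points with $\|u_h^0-\bar u_h\|\le\delta$.*

PROOF. By Theorems 2.2, 3.1 and 4.1, (i) implies (ii), (iii) and (iv). Clearly (iv) implies (v). If (i) fails, compactness and the assumption near $\Gamma$ yield a singular point in $\Omega$. Then (ii) fails by Theorem 2.3, (iii) by Theorem 5.3(b), and (v) by Theorem 5.3(a). □

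If the assumption near $\Gamma$ is violated, even solvability for all data is lost. Indeed, for $b\equiv-1$ a feasible control would satisfy $u\le-V/2$ near $\Gamma$.

## 6. Conclusions

For the Poisson equation in at most three dimensions and bounds in $L^\infty$, the uniform positivity of $c$ assumed in [7] can be weakened to $1/c\in L^2$. No weaker condition in the interior of the domain suffices. A single singular point permits a hidden state constraint, unsolvable Newton systems arbitrarily near a strictly complementary solution, and unbounded iteration counts under mesh refinement.

We have not shown that the logarithmic bound of Theorem 5.4 is the exact order. Dimensions $n\ge4$ also remain open: there states need not be continuous, and the reduction to the value $y(x_0)$ is no longer available.
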